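# A Vapnik–Chervonenkis theorem for AIC and the slope heuristics, for histograms on an interval

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the collections of histograms on which Akaike's criterion is optimal. The density lives on $[0,1]$ and is bounded above and away from zero, the loss is Kullback–Leibler, and the partitions are lower regular with $O(n/(\ln n)^2)$ intervals. There may be infinitely many models. We introduce a shattering dimension, which counts the knots that a family of partitions can move independently. Three properties are then equivalent:

- AIC satisfies a pathwise oracle inequality with constant $1+\varepsilon$ and remainder of order $(\ln n)/n$, uniformly over the densities.
- Some selection rule satisfies such an inequality.
- Among the partitions with $D\gg\ln n$ cells, only $o(D)$ knots can be shattered at scales down to $1/n$.

The same condition at the single scale $1/D$ is necessary and sufficient for the Wilks phenomenon to hold uniformly over the collection. If the collection contains the trivial partition, it is also necessary and sufficient for every multiple of the AIC penalty larger than one half to give an oracle inequality.

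**Keywords:** AIC, slope heuristics, minimal penalty, histograms, shattering dimension, oracle inequality.

## 1 Introduction

Akaike's criterion [1] charges a histogram for its heights and nothing for the choice of its partition. This paper determines when that omission is harmless.

The known positive answers count the models. For regular histograms, asymptotic optimality goes back to Stone [17] for cross-validation and to Hall [6] for AIC. Castellan [5] obtained nonasymptotic oracle inequalities for general collections, with leading constants larger than one and penalties that grow with the number of partitions.

Our starting point is the work of Saumard [14]. For polynomially many lower regular partitions, he proved the slope heuristics of Birgé and Massart [4]: half of the AIC penalty is minimal, and the AIC penalty gives an oracle inequality with constant tending to one. Saumard and Navarro [15] allow unbounded log-densities, again for polynomial collections. In Gaussian models, [4] allows subexponentially many models per dimension and shows that certain richer collections need larger penalties. See also [16] and [3, Sections 4.7 and 8.3.4]. We know of no published condition on a collection that is both necessary and sufficient.

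Cardinality cannot provide such a condition, since arbitrarily many nearly identical partitions do no harm. The analogous question for uniform laws of large numbers was settled by replacing cardinality with shattering [19, 2]. We do the same here, for partitions of an interval, keeping the boundedness and regularity assumptions of [14].

Our main result, Theorem 5, says that AIC is uniformly optimal on a collection if and only if a vanishing fraction of the knots can be shattered. Otherwise no selection rule of any kind is uniformly optimal on that collection. Theorems 3 and 4 show that shattering at the scale of the cells alone decides whether the minimal penalty is half of AIC. Finer scales matter because a density with jumps magnifies small displacements of the knots. This effect is familiar from change-point models, where Ninomiya [13] showed that AIC must also charge for the locations.

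The upper bounds combine the entropy theorem of Mendelson and Vershynin [12] with martingale estimates around the knots. For the lower bounds, we condition a Gaussian chaos on one of its two vectors and apply Sudakov's inequality to the other, an idea of Talagrand [18]. The main difficulty is that an arbitrary collection may contain other models, of any dimension, which hide the shattered ones. We handle them with a Pólya tree prior [10], tuned so that no model is appreciably better than the constant density given the data.

Section 2 gives the definitions, Section 3 the results and Section 4 two open directions. The proofs are in Section 5.

## 2 Framework and notations

### 2.1 Histogram models

We observe $n$ independent variables with law $P$ and density $s_*$ with respect to Lebesgue measure $\mu$ on $[0,1]$. Their empirical measure is $P_n$. We fix $A>1$ and assume that $s_*$ belongs to
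$$\mathcal S=\{\text{densities } s:\ 1/A\le s\le A\}.$$

A model $M$ is a partition into $D_M$ intervals $I_j(M)=[x_{j-1}(M),x_j(M))$, with knots $0=x_0(M)<\dots<x_{D_M}(M)=1$. Put
$$s_M=\sum_{I\in M}\frac{P(I)}{|I|}\mathbf 1_I,\qquad \hat s_M=\sum_{I\in M}\frac{P_n(I)}{|I|}\mathbf 1_I .$$
With $\mathcal K(s,t)=\int s\ln(s/t)$, the true and empirical excess risks on $M$ are $p_1(M)=\mathcal K(s_M,\hat s_M)$ and $p_2(M)=\mathcal K(\hat s_M,s_M)$. The loss is
$$\ell(M)=\mathcal K(s_*,\hat s_M)=\mathcal K(s_*,s_M)+p_1(M).$$

Given a collection $\mathcal M_n$ and $C\ge0$, let $\widehat M_C$ minimize, up to $1/n$, the criterion
$$-P_n\ln\hat s_M+C\,\frac{D_M-1}{n}.$$
AIC is the case $C=1$. A *selection rule* is any measurable function of the sample with values in $\mathcal M_n$.

**Definition 1.** A sequence of rules $\widehat M$ is *optimal over* $\mathcal S'\subset\mathcal S$ if for every $\varepsilon>0$ there is $K$ such that
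$$\ell(\widehat M)\le(1+\varepsilon)\inf_{M\in\mathcal M_n}\ell(M)+K\frac{\ln n}{n}\tag{1}$$
with probability tending to one, uniformly over $s_*\in\mathcal S'$.

### 2.2 Shattering of knots

Let $\mathcal M_n(D)$ be the set of models of $\mathcal M_n$ with $D$ cells. For such a model, define the truncated distance to the knots,
$$\rho_M(t)=\min\Big(\frac1D,\ \min_j|t-x_j(M)|\Big).$$

**Definition 2.** Let $L\ge2$. Consider points $t_1,\dots,t_k\in[0,1]$ at mutual distances greater than $2/D$, with radii $\gamma_1,\dots,\gamma_k>0$. These *sites* are *$L$-shattered* if for every $\sigma\subset\{1,\dots,k\}$ some $M_\sigma\in\mathcal M_n(D)$ satisfies
$$\rho_{M_\sigma}(t_j)\le\gamma_j\ \ (j\in\sigma),\qquad (1+1/L)\gamma_j\le\rho_{M_\sigma}(t_j)\le L\gamma_j\ \ (j\notin\sigma).$$
The *coarse dimension* $v^c_n(D,L)$ is the largest such $k$ when all radii are at least $1/(LD)$. The *fine dimension* $v^f_n(D,L)$ is the largest such $k$ when all radii are at least $1/(Ln)$.

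This is a version of the fat-shattering dimension of Kearns and Schapire [7] in which each site has its own scale. Shattered sites have $\gamma_j<1/D$, and they remain shattered when $L$ increases. For $D\le n$ we have $v^c_n\le v^f_n\le D$.

## 3 Results

### 3.1 Set of assumptions (SA)

The collection $\mathcal M_n$ is nonempty and countable; countability only serves measurability. For constants $A_+>0$ and $a\in(0,1]$, every $M\in\mathcal M_n$ satisfies:

- **(P2)** $D_M\le\min\big(n,\ A_+n/(\ln n)^2\big)$.
- **(Alr)** $|I|\ge a/D_M$ for every cell $I$.

In place of polynomial complexity we consider two conditions.

- **(Vc)** For all $L\ge2$ and $\varepsilon>0$ there is $K$ such that $v^c_n(D,L)\le\varepsilon D+K\ln n$ for all $n\ge2$ and all $D$.
- **(Vf)** The same holds for $v_n^f$.

Condition (Vf) implies (Vc).

### 3.2 True and empirical risks bounds

**Theorem 3.** *Assume (SA).*

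*(a) If (Vc) holds, then for every $\varepsilon>0$ there are $K$ and $n_0$ with the following property. For $n\ge n_0$ and $s_*\in\mathcal S$, with probability at least $1-n^{-2}$,*
$$\Big|p_i(M)-\frac{D_M}{2n}\Big|\le\frac{\varepsilon D_M+K\ln n}{n}\qquad\text{for all }M\in\mathcal M_n,\ i=1,2.$$

*(b) If (Vc) fails, there are $c>0$ and a sequence of pairs $(n,D)$ with $D/\ln n\to\infty$ along which, for $s_*=1$ and with probability tending to one, some $M\in\mathcal M_n(D)$ has $\min(p_1(M),p_2(M))\ge(1+c)D/(2n)$.*

### 3.3 Model selection

**Theorem 4.** *Assume (SA).*

*(a) If (Vc) holds, then for every $C>1/2$ there are $K$ and $n_0$ such that, for $n\ge n_0$ and $s_*\in\mathcal S$, with probability at least $1-n^{-2}$,*
$$\ell(\widehat M_C)\le K\Big(\inf_{M\in\mathcal M_n}\ell(M)+\frac{\ln n}{n}\Big).\tag{2}$$
*Moreover, AIC is optimal over $\{s\}$ for each Lipschitz density $s\in\mathcal S$.*

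*(b) Suppose that (Vc) fails and that each $\mathcal M_n$ contains the trivial partition. Then there is $C_0>1/2$ such that (2) fails at $s_*=1$ for every $C\le C_0$. Indeed $\inf_M\ell(M)=0$, while $n\,\ell(\widehat M_C)/\ln n\to\infty$ in probability along a subsequence.*

**Theorem 5.** *Under (SA), the following are equivalent.*

1. *Condition (Vf) holds.*
2. *AIC is optimal over $\mathcal S$.*
3. *Some sequence of selection rules is optimal over $\mathcal S$.*

*In that case AIC satisfies (1) with probability at least $1-n^{-2}$, for $n\ge n_0(\varepsilon)$ and all $s_*\in\mathcal S$.*

### 3.4 Comments

Suppose that the collection contains the trivial partition and that $\max_M D_M/\ln n$ is unbounded. Every $C<1/2$ then violates (2) at $s_*=1$, by the argument for Theorem 4(b) applied to one large model. So Theorem 4 says that the minimal penalty is half of AIC exactly when (Vc) holds. When it is, doubling it is optimal at each Lipschitz density.

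Since $v_n^f(D,L)\le\log_2\operatorname{Card}\mathcal M_n(D)$, polynomial and subexponential collections satisfy (Vf). Since (Vf) passes to subcollections, the existence of one optimal rule on a collection makes AIC optimal on all its subcollections.

The two conditions differ. Take all partitions with rational knots, $D\le\min(n,n/(\ln n)^2)$ and $|x_j-j/D|\le\min(r_n,1/(4D))$. Across these models $\rho_M$ varies by at most $2r_n$, and every third knot can be shattered at the scale of its allowed displacement. Hence (Vf) holds if and only if $nr_n\to0$, and (Vc) holds if and only if $nr_n/(\ln n)^2\to0$. For $r_n=1/n$ the minimal penalty is half of AIC, yet no rule is optimal over $\mathcal S$.

Condition (Vc) allows locally adaptive bin widths, whose selection in $L^2$ was studied by Kogure [8]. Suppose that $|x_{j+1}-2x_j+x_{j-1}|\le\delta_D/D$ with $\delta_D\to0$. Rounding every $R$-th knot to precision $\eta/D$ determines all knots up to $(\eta+2R^2\delta_D)/D$. For large $R$ there are at most $e^{\varepsilon D}$ rounded sequences. Models that realize different patterns $\sigma$ at the coarse scale differ by at least $1/(L^2D)$ at some knot, so (Vc) holds. On such a collection, unmodified AIC is optimal at each Lipschitz density of $\mathcal S$.

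## 4 Two directions of generalization

We prove nothing in either of the following directions.

In higher dimension, Definition 2 makes sense with the distance to the boundaries of the cells. We expect analogues of Theorem 3 for polytopes of bounded complexity and eccentricity. Theorem 5 is less clear there, because a face can be perturbed in many ways.

Without (Alr), a few short cells in free positions can each gain a logarithmic factor. A characterization would then have to weight the sites.

## 5 Proofs

The constants $K,c>0$ depend only on $A,a,A_+$ and may change from line to line. Constants $K_*$ may also depend on the collection and on auxiliary parameters. The sample size is always large enough, and (T1)–(T5) refer to Section 5.5.

The norm $\|\cdot\|$ is that of $L^2(\mu)$, or the Euclidean norm. On $\mathcal S$, which contains every $s_M$, the quantities $\mathcal K(s,t)$, $\|s-t\|^2$ and $\|\ln s-\ln t\|^2$ are equivalent up to constants. Put
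$$W=n(P_n-P),\qquad \nu=W/\sqrt n,\qquad \chi^2(M)=\sum_{I\in M}\frac{\nu(I)^2}{P(I)},$$
$$\beta(M)=n\,\mathcal K(s_*,s_M),\qquad\Psi(M)=\beta(M)+D_M/2 .$$

Intervals are half-open, and $I(x,y)$ is the interval between $x$ and $y$. For a signed measure $Y$, let $\Pi_MY=\sum_{I\in M}Y(I)\mathbf 1_I/|I|$. Functions are identified with measures, so $\Pi_M$ is an orthogonal projection on $L^2(\mu)$. Let $G_j$ be this projection for the regular partition into $2^j$ cells. Let $\omega_{j,i}(Y)$ be the supremum of $|Y(I)|$ over the subintervals $I$ of its $i$-th cell.

"With high probability" means outside an event of probability $o(n^{-2})$, uniformly over $\mathcal S$. The sample is a Poisson process of intensity $nP$ conditioned on having $n$ points, an event of probability at least $1/(e\sqrt n)$. It therefore suffices to bound failure probabilities by $O(n^{-3})$ when $W$ is the compensated Poisson process. All deviation bounds in Sections 5.1 and 5.2 are computed in that model.

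### 5.1 Technical lemmas

**Lemma 6.** *With high probability the following hold.*

*(i) $|P_n(I)/P(I)-1|\le K(\ln n)^{-1/4}$ for every interval with $|I|\ge(\ln n)^{3/2}/n$. In particular $2np_i(M)=(1+o(1))\chi^2(M)$ uniformly over $\mathcal M_n$, for $i=1,2$.*

*(ii) Whenever $2^j\le n/(\ln n)^{3/2}$ and $E\subset\{1,\dots,2^j\}$,*
$$\sum_{i\in E}\omega_{j,i}(\nu)^2\le K\Big(\sqrt{|E|2^{-j}}+2^{-j}\ln n\Big).$$

*Proof.* (i) Apply (T1) with $x=6\ln n$ to the intervals with endpoints in $n^{-1}\mathbb Z$, and enclose any other interval between two of them. With $r=P_n(I)/P(I)-1$, a cell contributes $P(I)(r-\ln(1+r))$ to $p_1$ and $P(I)((1+r)\ln(1+r)-r)$ to $p_2$. Both are equivalent to $P(I)r^2/2$.

(ii) Let $\lambda=An2^{-j}$ and $U_i=\min\big(n\,\omega_{j,i}(\nu)^2/(4\lambda),\lambda\big)$. The $U_i$ are independent, and (T1) gives $\mathbb P(U_i\ge u)\le2e^{-u/3}$. Thus $\mathbb Ee^{U_i/6}\le3$, and with high probability no truncation is active. Markov's inequality and a union bound over $E$ and $j$ give
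$$\sum_{i\in E}U_i\le6|E|\ln(3e2^j/|E|)+K\ln n\le K\big(\sqrt{|E|2^j}+\ln n\big).\qquad\square$$

**Lemma 7.** *Let $y_j$ be the interior knots of a model of $\mathcal M_n(D)$. Fix numbers $|\Delta_j|\le H:=2\ln A$, a set $E$ of indices, and $\lambda,x>0$. With probability at least $1-e^{-x}$, for all displacements $|u_j|\le a/(2D)$,*
$$\sum_{j\in E}|\Delta_jW(I(y_j,y_j+u_j))|\le A\lambda e^{\lambda H}\sum_{j\in E}n\Delta_j^2|u_j|+\frac{3|E|+2x}{\lambda}.$$

*Proof.* Let
$$V_j=\sup_{|u|\le a/(2D)}\Big(|\Delta_jW(I(y_j,y_j+u))|-A\lambda e^{\lambda H}n\Delta_j^2|u|\Big).$$
Apply Doob's inequality to the exponential martingales of the Poisson process, for both signs and both directions. Since $e^y-1-y\le y^2e^{|y|}/2$, this gives $\mathbb P(V_j\ge z)\le4e^{-\lambda z}$. Hence $\mathbb Ee^{\lambda V_j/2}\le4$. The $V_j$ are independent by (Alr), and Markov's inequality concludes. $\square$

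The function $\operatorname{fat}$ in the next lemma is defined in (T2).

**Lemma 8.** *(i) For $\eta,\varepsilon\in(0,1)$ there are $t\in(0,1)$ and $K_*$ such that every $F\subset[-1,1]^m$ splits into at most $\exp(\varepsilon m+K_*\operatorname{fat}(F,t))$ parts of sup-norm diameter at most $\eta$.*

*(ii) Assume (Vc), and let $0<\eta<a/8$ and $\varepsilon>0$. Then $\mathcal M_n(D)$ splits into at most $\exp(\varepsilon D+K_*\ln n)$ classes, within each of which $\max_j|x_j(M)-x_j(M')|\le\eta/D$.*

We call the classes in (ii) *$\eta$-classes*.

*Proof.* (i) Use (T2) to cover $F$ by normalized Euclidean balls of radius $\delta$. A point of such a ball differs from its centre by more than $\eta/2$ in at most $\vartheta m$ coordinates, where $\vartheta=4\delta^2/\eta^2$. Record these coordinates and their values to precision $\eta$. There are at most $(3e/(\vartheta\eta))^{\vartheta m}$ records, which is at most $e^{\varepsilon m}$ for small $\delta$.

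(ii) Take a regular grid $(t_i)$ with $\lceil2D/\eta\rceil$ steps, and let $F=\{(D\rho_M(t_i))_i:M\in\mathcal M_n(D)\}$. Suppose that some coordinates are $t$-shattered at levels $h_i$. Then $0\le h_i\le1-t$. A fraction $c\eta$ of these points are more than $2/D$ apart, and with radii $(h_i+t/2)/D$ they are $(2/t)$-shattered sites. Thus $\operatorname{fat}(F,t)\le K_*v_n^c(D,2/t)$.

Apply (i) with diameter $\eta/4$, and then (Vc). Since $\rho_M$ is 1-Lipschitz, each knot of a model is within $\eta/D$ of a knot of any other model in the same part. By (Alr) this matching is increasing and one-to-one, so it preserves indices. $\square$

### 5.2 Sufficiency of the conditions

**Proof of Theorem 3(a).** First fix $M'$ with $D$ cells. Put $\lambda_I=nP(I)\ge c(\ln n)^2$ and $U_I=\min(W(I)^2/\lambda_I,\lambda_I)$. These variables are independent, with $\mathbb P(U_I\ge u)\le2e^{-u/3}$ and $\mathbb EU_I=1-o(1)$. On the event of Lemma 6 their sum is $\chi^2(M')$. By Bernstein's inequality, outside a further event of probability $2e^{-x}$,
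$$|\chi^2(M')-D|\le o(D)+K(\sqrt{Dx}+x).$$
By Lemma 8(ii), we may use this with $x=\varepsilon_1D+K_*\ln n$ for one representative of every $\eta$-class and every $D$. Here $\varepsilon_1$ is arbitrarily small.

Now let $M$ be in the class of $M'$, and choose $j$ with $D/\eta\le2^j<2D/\eta$. Each interval $I(x_i(M),x_i(M'))$ meets at most three cells of level $j$, and different $i$ give different cells. By Lemma 6(ii) and (Alr),
$$\sum_i\frac{\big(\nu(I_i(M))-\nu(I_i(M'))\big)^2}{P(I_i(M))}\le K(\sqrt\eta\,D+\ln n).$$
Also $P(I_i(M'))/P(I_i(M))=1+O(\eta)$. Therefore
$$|\chi(M)-\chi(M')|\le K\big(\eta^{1/4}\sqrt D+\sqrt{\ln n}+\eta\chi(M')\big).$$
Taking $\eta$ and $\varepsilon_1$ small gives
$$|\chi^2(M)-D_M|\le\varepsilon D_M+K_*\ln n\qquad\text{for all }M\in\mathcal M_n.\tag{3}$$
Lemma 6(i) concludes. $\square$

Next we control the fluctuation of the bias, $Z(M)=W(\ln(s_M/s_*))$.

**Proposition 9.** *Assume (Vc) and let $\varepsilon\in(0,1)$. With high probability, for all $M\in\mathcal M_n$,*
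$$|Z(M)|\le\varepsilon\Psi(M)+K_*(\ln n+T).$$
*One may take:*

- *(a) $T=\inf_{\mathcal M_n}\Psi$ in general;*
- *(b) $T=0$ if $s_*$ is Lipschitz, with $K_*$ and the probability bound depending on $s_*$;*
- *(c) $T=0$ if (Vf) holds.*

*Proof.* For each $D$, each $\eta$-class and each $B\in\{D,2D,4D,\dots\}$ up to $Kn$, let $\mathcal A$ be the set of models of the class with $\beta(M)\le B$. Every $M$ lies in such a set with $B\le2\Psi(M)$.

By Lemma 8(ii), a union bound over all these sets can absorb events of probability $Ke^{-x}$, where $x=\varepsilon_1D+K_*\ln n\ge\ln n$. We show that outside such an event, and on the event (3) with $\varepsilon=1$,
$$\sup_{\mathcal A}|Z|\le K\varepsilon B+K_1(x+T),\tag{4}$$
where neither $\eta$ nor $K_1$ depends on $\varepsilon_1$. Taking $\varepsilon_1=\varepsilon/K_1$ and renaming $\varepsilon$ then proves the proposition.

*Decomposition.* Fix $M_0\in\mathcal A$, with knots $y_j$. Let $c_j$ be the value of $\ln s_{M_0}$ on its $j$-th cell, and put $\Delta_j=c_{j+1}-c_j$ and $w_j=n\Delta_j^2$. For $M\in\mathcal A$, put $u_j=x_j(M)-y_j$ and $f_M=\sum_jc_j\mathbf 1_{I_j(M)}$. Then
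$$Z(M)=Z(M_0)+W(\ln s_M-f_M)+W(f_M-\ln s_{M_0}).$$
By (T1), the first term is at most $K(\sqrt{Bx}+x)$ in absolute value.

For the second term, let $I=I_j(M)$ and $I'=I_j(M_0)$, and let $m,m'$ be the means of $s_*$ on them. We have
$$|I\cap I'|\,(m-m')=\int_{I\setminus I'}(s_*-m)-\int_{I'\setminus I}(s_*-m').$$
Here $|I\triangle I'|\le2\eta/D$ and $|I\cap I'|\ge|I|/2$. Applying Cauchy–Schwarz and summing over $j$ gives $n\|\ln s_M-f_M\|^2\le K\eta B$. This function is constant on the cells of $M$. So the second term is at most $K\chi(M)\sqrt{\eta B}$, which fits (4) when $\eta\le\varepsilon^2$.

In the third term, the function equals $\pm\Delta_j$ on $I(y_j,y_j+u_j)$ and vanishes elsewhere. By the triangle inequality,
$$\sum_jw_j|u_j|=n\|f_M-\ln s_{M_0}\|^2\le KB.\tag{5}$$
We bound this term in each of the three cases.

*Case (a).* Choose $M'\in\mathcal M_n$ with $\Psi(M')\le2T$. Let $E$ be the set of $j$ for which $I_j(M_0)\cup I_{j+1}(M_0)$ is not contained in one cell of $M'$. Then $|E|\le2D_{M'}\le8T$.

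For $j\notin E$, compare the means of $s_*$ on these two cells with the value of $s_{M'}$ there. Cauchy–Schwarz and (Alr) give $\sum_{j\notin E}w_j\le KD\beta(M')$, hence $\sum_{j\notin E}w_j|u_j|\le KT$. Apply Lemma 7 on $E$ with $\lambda=\varepsilon$, using (5), and on the complement of $E$ with $\lambda=1/\varepsilon$. This yields (4).

*Case (b).* If $s_*$ is constant then $Z=0$. Otherwise let $\Lambda$ be its Lipschitz constant and $o_j$ its oscillation on $I_j(M_0)$. Then $|\Delta_j|\le A(o_j+o_{j+1})$ and $\sum_jo_j\ge\max s_*-\min s_*>0$. Moreover
$$\int_{I_j(M_0)}(s_*-s_{M_0})^2\ge\frac1\Lambda\int_{I_j(M_0)}(s_*-s_{M_0})^2|s_*'|\ge\frac{o_j^3}{12\Lambda}.$$
Chebyshev's sum inequality gives $(\sum o_j)(\sum o_j^2)\le D\sum o_j^3$. Hence $\sum_jw_j|u_j|\le K(s_*)\eta B$. Apply Lemma 7 with $\lambda=1/\varepsilon$, and take $\eta$ small.

*Case (c).* If $B\ge D/\varepsilon^2$, Lemma 7 with $\lambda=\varepsilon$ and (5) already give (4). So assume $B<D/\varepsilon^2$. For $R\ge1$ put
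$$r_j=\min(R/w_j,\ \eta/D),\qquad E(M)=\{j:|u_j|>r_j\}.$$
On $E(M)$ we have $w_j|u_j|>R$, so $|E(M)|\le KD/(R\varepsilon^2)$ by (5). Fix $R$ so large that $|E(M)|\le\varepsilon^2D$ and that $E(M)$ takes at most $e^{\varepsilon^2D}$ values. Apply Lemma 7 to each of these sets, with $\lambda=\varepsilon$ and with $x+\varepsilon^2D$ in place of $x$. This bounds the contribution of the indices in $E(M)$ as required.

Now fix $E$, and let
$$F=\{(u_j/r_j)_{j\notin E}:\ M\in\mathcal A,\ E(M)=E\}.$$
For $j\notin E$, the point $t_j=y_j-2r_j$ satisfies $\rho_M(t_j)=2r_j+u_j\in[r_j,3r_j]$. Also $r_j\ge\min(H^{-2},\eta)/n$. Suppose that some coordinates of $F$ are $t$-shattered at levels $h_j$. A fixed fraction of the corresponding $t_j$ are more than $2/D$ apart. With radii $(2+h_j)r_j$, they are $L$-shattered for $L=\max(3/t,H^2,1/\eta)$. Thus $\operatorname{fat}(F,t)\le Kv_n^f(D,L)$.

By (Vf) and Lemma 8(i), for any $\zeta\in(0,1)$ the set $F$ splits into at most $\exp(\varepsilon^2D+K_*\ln n)$ parts of diameter $\zeta$. Choose a model $M_1$ in each part, and put $x'=x+2\varepsilon^2D+K_*\ln n$.

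For $M_1$ itself, (T1) and (5) bound the contribution of the indices $j\notin E$ by $K(\sqrt{Bx'}+x')$. For another model $M$ of the same part, the contribution differs from that of $M_1$ by at most
$$\sum_{j\notin E}|\Delta_jW(I(x_j(M_1),x_j(M)))|\le A\varepsilon^{-1}e^{H/\varepsilon}\zeta RD+\varepsilon(3D+2x').$$
This is Lemma 7 around the knots of $M_1$, with $\lambda=1/\varepsilon$ and $x'$. The choice of $x'$ pays for the union over the sets $E$ and the parts. Taking $\zeta$ small proves (4). $\square$

**Proof of Theorem 4(a) and of $1\Rightarrow2$ in Theorem 5.** Up to a term independent of $M$, the criterion multiplied by $n$ is
$$\operatorname{crit}_C(M)=\beta(M)-Z(M)-np_2(M)+CD_M .$$
By Theorem 3(a) and Proposition 9, with high probability and for all $M$,
$$|n\ell(M)-\Psi(M)|\le\varepsilon\Psi(M)+K_*\ln n,\tag{6}$$
$$\big|\operatorname{crit}_C(M)-\beta(M)-(C-\tfrac12)D_M\big|\le\varepsilon\Psi(M)+K_*(\ln n+T).$$
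For $C>1/2$ and $\varepsilon$ small, case (a) gives $\Psi(\widehat M_C)\le K_*(\inf\Psi+\ln n)$, and (6) gives (2). For $C=1$ we have $\beta+(C-\frac12)D_M=\Psi$, so cases (b) and (c) give (1). $\square$

The implication $2\Rightarrow3$ is trivial. The next two sections prove $3\Rightarrow1$.

### 5.3 When (Vc) fails

In this case there are $L$, $\varepsilon_0>0$ and a sequence of pairs $(n,D)$ with $D/\ln n\to\infty$ along which $k\ge\varepsilon_0D$ sites of radii at least $1/(LD)$ are $L$-shattered. All limits are taken along this sequence. Put $l_0=\lceil\log_2D\rceil$.

**Lemma 10.** *There are $c_1>0$, $h\in(0,c_1/64]$ and an integer $J_0$, depending only on $a,L,\varepsilon_0$, and a set $\mathcal N\subset\mathcal M_n(D)$ of $\lfloor e^{hD}\rfloor$ models, such that for distinct $M,M'\in\mathcal N$ and $j\ge l_0+J_0$,*
$$\|G_j(\Pi_M-\Pi_{M'})G_j\|_{HS}^2\ge4c_1D,\qquad\operatorname{tr}(G_j\Pi_MG_j)\ge(1-K2^{l_0-j})D.$$

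*Proof.* By (T4), choose at least $e^{k/8}$ patterns $\sigma$ with pairwise symmetric differences of size at least $k/4$. Take two of them, say with $|\sigma\setminus\sigma'|\ge k/8$. Since $M_\sigma$ and $M_{\sigma'}$ both have $D$ cells,
$$\|\Pi_{M_\sigma}-\Pi_{M_{\sigma'}}\|_{HS}^2=2\sum_{I\in M_\sigma}\sum_{I'\in M_{\sigma'}}\frac{|I\cap I'|}{|I|}\,\frac{|I'\setminus I|}{|I'|}.$$

Each $j\in\sigma\setminus\sigma'$ gives a different knot $z$ of $M_\sigma$ at distance at least $\delta/D$ from all knots of $M_{\sigma'}$, where $\delta=\min(a,L^{-2})$. Let $I\in M_\sigma$ start at $z$, and let $I'\in M_{\sigma'}$ contain $z$. Then $|I\cap I'|\ge\delta/D$ and $|I'\setminus I|\ge\delta/D$. At least $k/16$ of these cells $I$ have length at most $16/k$. Each of them contributes at least a fixed positive amount, because $|I'|\le|I'\setminus I|+|I|$. So the displayed quantity is at least $16c_1D$ for some $c_1>0$.

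Finally,
$$\|(\mathrm{Id}-G_j)\Pi_M\|_{HS}^2=\sum_{I\in M}\frac{\|\mathbf 1_I-G_j\mathbf 1_I\|^2}{|I|}\le\frac{2^{-j}D^2}{a}.$$
This gives the trace bound and, for $J_0$ large, the separation. Keep $\lfloor e^{hD}\rfloor$ of the models, with $h=\min(\varepsilon_0/8,c_1/64)$. $\square$

**Lemma 11.** *Let $(A_M)_{M\in\mathcal N}$ be square matrices of order $O(D)$. Suppose that they and their differences have operator norm at most one, and that $\|A_M-A_{M'}\|_{HS}^2\ge c_1D$ for $M\ne M'$. Let $g,g'$ be independent standard Gaussian vectors. Let $\mathcal N'\subset\mathcal N$ depend only on $g$ and contain at least half of $\mathcal N$ with probability tending to one. Then, with probability tending to one,*
$$\max_{M\in\mathcal N'}\langle A_Mg,g'\rangle\ge c_2D,$$
*where $c_2\in(0,1]$ depends only on $c_1$ and $h$.*

*Proof.* By (T3), the vectors $A_Mg$ are pairwise at distance at least $\sqrt{c_1D/2}$, except with probability $e^{2hD-c_1D/16}\to0$. Given such a $g$, Sudakov's inequality bounds the conditional mean of the maximum from below by $2c_2D$. Its conditional variance is at most $\|g\|^2=O_P(D)$. $\square$

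Call a signed measure $Y$ *tame* if, whenever $j\ge l_0$ and $2^j\le n/(\ln n)^{3/2}$,
$$\sum_{i\in E}\omega_{j,i}(Y)^2\le K\sqrt{\max(|E|,D)\,2^{-j}}\qquad\text{for all }E.$$
By Lemma 6(ii), $\nu$ is tame with high probability. A sum of two tame measures is tame, with a larger constant. For $M\in\mathcal M_n$ write $D'=\max(D_M,D)$ and $l'=\lceil\log_2D'\rceil$.

**Lemma 12.** *(i) If $Y$ is tame and $j$ is in the above range, then $\|G_jY\|^2\le K2^j$. Moreover, for $M\in\mathcal M_n$,*
$$\|\Pi_M(Y-G_jY)\|\le K\sqrt{D'}\,2^{-(j-l')/4}\quad(j\ge l'),\qquad\|\Pi_MY\|\le K\sqrt{D'}.$$

*(ii) Let $Y=\sqrt n(P_n-\mu)$. With high probability, if $Y$ is tame then $\|\Pi_MY\|^2\ge cD_M$ for all $M\in\mathcal M_n$ with $D_M\ge D$.*

*Proof.* (i) For the first bound, take $E$ to be all the cells. Next, $|(Y-G_jY)(I)|\le2\omega_{j,i}(Y)+2\omega_{j,i'}(Y)$, where the cells $i,i'$ contain the endpoints of $I$. For $j\ge l'$, a cell contains at most $1+1/a$ knots. Taking for $E$ the cells that contain a knot gives the second bound. The third follows from the first two at $j=l'$.

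(ii) We show that a small value of $\|\Pi_MY\|$ would force the distribution function of $Y$ to return too often to the same level.

Take $m=2^j\in[D_M/a,2D_M/a)$ and a fixed integer $r$. There are at least $rD_M/2$ pairs of interior knots $(x_i,x_{i+d})$ with $1\le d\le r$. We discard three kinds of pairs.

- Pairs with $x_{i+d}-x_i>16r/D_M$. For each $d$ these differences sum to at most $r$, so there are at most $rD_M/16$ such pairs.
- Pairs with a knot in a cell where $\omega_{j,\cdot}(Y)>z/\sqrt m$. By tameness there are at most $Km/z^2$ such cells, each with at most one knot. For a large enough constant $z\ge1$, independent of $r$, this removes at most $rD_M/16$ pairs.
- Remaining pairs with $|Y([x_i,x_{i+d}))|>z/\sqrt m$. By Cauchy–Schwarz these satisfy $\int_{x_i}^{x_{i+d}}(\Pi_MY)^2\ge c/r$. Over all pairs, these integrals sum to at most $r^2\|\Pi_MY\|^2$. If $\|\Pi_MY\|^2\le cD_M/r^2$ with $c$ small, this removes at most $rD_M/8$ pairs.

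Under this last hypothesis, at least $rD_M/4$ pairs remain. Rounding them down to the grid gives distinct pairs of integers $(p,q)$ with
$$0<q-p\le R:=\lceil33r/a\rceil,\qquad|Y([p/m,q/m))|\le3z/\sqrt m.\tag{7}$$

Now count the solutions of (7) in the Poisson model. A Poisson law of mean $\lambda$ gives each integer mass at most $\lambda^{-1/2}$. So a given pair satisfies (7) with probability at most $Kz/\sqrt{q-p}$, and the mean number of solutions is at most $Kzm\sqrt R$. This number is a function of $m$ independent counts, each of which affects at most $R^2$ pairs. By (T5), it exceeds its mean by $m$ with probability at most $e^{-2m/R^4}$.

Since $D/\ln n\to\infty$, with high probability the number of solutions is at most $Kzm\sqrt R$ for every dyadic $m\in[D,n]$. For a large enough constant $r$ this is less than $rD_M/4$. Hence the hypothesis on $\|\Pi_MY\|$ is false. $\square$

**Gaussian approximation.** Fix an even integer $J\ge2J_0$, to be chosen large, and put $l_1=l_0+J$ and $m=2^{l_1}=O(D)$. For a dyadic interval $v$ of length $2^{-l}$ with $l<l_1$, let $\psi_v$ be its normalized Haar function. We identify the span of the $\psi_v$ with $\mathbb R^{m-1}$, and write $Q_M$ for the matrix $(\langle\Pi_M\psi_v,\psi_{v'}\rangle)$. Then $0\le Q_M\le\mathrm{Id}$.

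If $\|s_*-1\|_\infty\to0$, one can construct a standard Gaussian vector $g$ with
$$\|G_{l_1}\nu-g\|=o_P(\sqrt D).\tag{8}$$
To see this, add or remove $|N-n|$ points, where $N$ is Poisson of mean $n$. The $m$ cell counts become independent Poisson variables, and the vector of standardized counts moves by at most $m/\sqrt n+1$ in mean square. Each count has mean tending to infinity, so its standardized version can be coupled to a standard Gaussian with mean square error $o(1)$. An orthogonal change of basis gives (8).

**Proof of Theorems 3(b) and 4(b).** Let $s_*=1$, so that $\chi(M)=\|\Pi_M\nu\|$. Let $g,g'$ be independent standard Gaussian vectors, and put
$$\mathcal N'=\{M\in\mathcal N:\ \langle Q_Mg,g\rangle\ge\operatorname{tr}Q_M-D^{2/3}\}.$$
Each quadratic form has variance at most $2D$. So $\mathcal N'$ contains half of $\mathcal N$ with probability tending to one.

For $t=c_2^2/4$, the vector $g''=\sqrt{1-t}\,g+\sqrt t\,g'$ is standard Gaussian, and
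$$\langle Q_Mg'',g''\rangle\ge(1-t)\langle Q_Mg,g\rangle+2\sqrt{t(1-t)}\,\langle Q_Mg,g'\rangle .$$
By Lemmas 10 and 11, with probability tending to one,
$$\max_{M\in\mathcal N}\langle Q_Mg'',g''\rangle\ge\big(1+c_2^2/4-K2^{-J}-o(1)\big)D.$$
By (8) and Lemma 12(i), replacing $g''$ by $\nu$ changes the square root of this maximum by at most $K2^{-J/4}\sqrt D+o_P(\sqrt D)$. Take $J$ large. Lemma 6(i) then gives Theorem 3(b), with a constant that we call $c_3$.

For $C\le C_0=1/2+c_3/4$, the definition of $\widehat M_C$ gives $np_2(\widehat M_C)\ge c_3D/4-1$. By Lemma 6(i), $\ell(\widehat M_C)=p_1(\widehat M_C)=(1+o(1))p_2(\widehat M_C)$. This proves Theorem 4(b). $\square$

**Proposition 13.** *If (Vc) fails, no sequence of rules is optimal over $\mathcal S$.*

*Proof.* We draw a signal as strong as the noise up to level $l_0$, and switch it off gradually over the next $J$ levels. The constants $K,c$ below do not depend on $J$.

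*Step 1: the prior.* For $l<l_1$ put
$$\kappa_l=\frac12\min\Big(1,\frac{l_1-l}{J}\Big),\qquad\tau_l^2=\frac{\kappa_l}{1-\kappa_l}\le1,\qquad n_l=n2^{-l},\qquad\alpha_l=\frac{n_l}{2\tau_l^2}.$$
Each dyadic interval $v$ of level $l$ gives a fraction $q_v$ of its mass to its left half. The $q_v$ are independent with law $\mathrm{Beta}(\alpha_l,\alpha_l)$. The density $s_*$ is constant on the intervals of level $l_1$.

The even moments of $\tilde\theta_v=\sqrt{n_l}(2q_v-1)$ are at most those of $N(0,\tau_l^2)$. Hence $\max_v|\tilde\theta_v|\le K\sqrt{\ln n}$ with probability tending to one. Summing over the levels and using (P2) gives $\|s_*-1\|_\infty\to0$ in probability. In particular $s_*\in\mathcal S$ with probability tending to one.

Put $\theta=\sqrt n(s_*-1)$ and $Y=\sqrt n(P_n-\mu)=\theta+\nu$. The Haar coefficients of $\theta$ are $\theta_v=2^lP(v)\tilde\theta_v=(1+o(1))\tilde\theta_v$, uniformly in $v$. By the law of large numbers, with probability tending to one,
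$$\|\theta\|^2\le K2^JD,\qquad\sum_{v\text{ of level }l}\theta_v^4\le K2^{\max(l,l_0)}\quad(l<l_1).$$

On this event $\theta$ is tame. Indeed, let $\theta^{(l)}$ be its component of level $l$, and let $j\ge l_0$. Then $\sum_i\omega_{j,i}(\theta^{(l)})^4$ is at most $2^{-2l}\sum_v\theta_v^4$ if $l\ge j$, and at most $2^{l-3j}\sum_v\theta_v^4$ if $l<j$. Minkowski's inequality gives $\sum_i\omega_{j,i}(\theta)^4\le K2^{-j}$, and Cauchy–Schwarz gives tameness. Hence $Y$ is tame too.

By Lemma 6(i), all the $\hat s_M$ tend uniformly to one. Therefore, uniformly over $\mathcal M_n$,
$$2n\,\ell(M)=(1+o(1))\Lambda(M),\qquad\Lambda(M)=\|\theta-\Pi_MY\|^2 .$$
Define
$$\bar\theta=\frac1{2J}\sum_{j=l_0+1}^{l_1}G_jY,$$
whose Haar coefficients are $\kappa_lY(\psi_v)$. Expanding the square gives
$$\Lambda(M)=\|\theta\|^2+\frac1J\sum_{j=l_0+1}^{l_1}V_j(M)-2\langle\Pi_MY,\theta-\bar\theta\rangle,\tag{9}$$
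where $V_j(M)=\langle\Pi_MY,\Pi_M(Y-G_jY)\rangle$.

*Step 2: the middle term of (9).* For $j\ge l'$, Lemma 12(i) gives $|V_j(M)|\le KD'2^{-(j-l')/4}$. For $l_0<j<l'$ we have $D'=D_M$, and Lemma 12 gives
$$V_j(M)\ge\tfrac12\|\Pi_MY\|^2-\tfrac12\|G_jY\|^2\ge cD'-K2^j.$$
Let $N_M$ be the number of $j\in(l_0,l_1]$ with $j<l'$. Then $\sum_jV_j(M)\ge(cN_M-K)D'$.

Take $J>K/c$. Either the last bound is nonnegative, or $N_M<K/c<J$. In the second case $l'-l_0$ is bounded, so $D'\le KD$. Thus the middle term of (9) is at least $-KD/J$ for every $M\in\mathcal M_n$. For $M\in\mathcal N$ we have $l'=l_0$, so it is also at most $KD/J$.

*Step 3: an arbitrary rule.* Let $N_v$ be the number of observations in $v$, and let $N_{v0},N_{v1}$ be the numbers in its two halves. Given the data, the $q_v$ are independent with laws $\mathrm{Beta}(\alpha_l+N_{v0},\alpha_l+N_{v1})$. So the $\tilde\theta_v$ are conditionally independent, with variances at most one and means
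$$\frac{n_l\,Y(\psi_v)}{2\alpha_l+N_v}=(1+o(1))\,\kappa_lY(\psi_v).$$
The last equality is uniform in $v$ by Lemma 6(i).

It follows that $\langle e,\theta-\bar\theta\rangle=o_P(\sqrt D)$ for any unit vector $e$ computed from the data. Apply this to the direction of $\Pi_{\widehat M}Y$. If $\|\Pi_{\widehat M}Y\|\le2\|\theta\|$, the last term of (9) is $o_P(D)$. Otherwise $\Lambda(\widehat M)\ge\|\theta\|^2$ by the triangle inequality. In both cases,
$$\Lambda(\widehat M)\ge\|\theta\|^2-KD/J-o_P(D).\tag{10}$$

*Step 4: the oracle.* Couple each $\tilde\theta_v$ to a Gaussian variable, and then use (8) conditionally on the prior draw. Up to $o_P(\sqrt D)$ in norm, the coefficients of $\theta$ and of $G_{l_1}\nu$ become $\tau_lg_{1,v}$ and $g_{2,v}$, with $g_1,g_2$ independent standard Gaussian vectors.

Since $(1-\kappa_l)\tau_l^2=\kappa_l$, the Gaussian versions of $G_{l_1}Y$ and $\theta-\bar\theta$ are uncorrelated. They can be written $Sg$ and $S'g'$, with $g,g'$ independent and standard, and
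$$S=\operatorname{diag}\big((1-\kappa_l)^{-1/2}\big),\qquad S'=\operatorname{diag}\big(\kappa_l^{1/2}\big).$$

The matrices $A_M=S'Q_MS$ satisfy the hypotheses of Lemma 11. Indeed $\|S\|\,\|S'\|\le1$. Also $S\ge1$ and $S'\ge1/2$ on the levels below $l_0+J/2$, so Lemma 10 gives the separation.

For $M\in\mathcal N$, apply Lemma 12(i) to $Y$ and to $\theta$. It gives $\|\Pi_M(\theta-\bar\theta)\|\le K\sqrt D$ and $\|\Pi_M(Y-G_{l_1}Y)\|\le K2^{-J/4}\sqrt D$. Hence
$$\max_{M\in\mathcal N}\langle\Pi_MY,\theta-\bar\theta\rangle\ge(c_2-K2^{-J/4})D-o_P(D).$$

Fix $J$ large. By (9), Step 2 and (10), with probability tending to one,
$$\Lambda(\widehat M)\ge\min_{\mathcal N}\Lambda+c_2D,\qquad\min_{\mathcal N}\Lambda\le\|\theta\|^2\le K2^JD.$$
So for some $\varepsilon>0$ we have $\ell(\widehat M)\ge(1+\varepsilon)\inf_{\mathcal M_n}\ell+\varepsilon D/n$, with probability tending to one under the joint law. The same then holds along a deterministic sequence of densities of $\mathcal S$. Since $D/\ln n\to\infty$, this contradicts (1). $\square$

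### 5.4 When (Vc) holds and (Vf) fails

**End of the proof of Theorem 5.** There are $L$, $\varepsilon_0>0$ and a sequence with $D/\ln n\to\infty$ along which at least $2\varepsilon_0D$ sites of radii at least $1/(Ln)$ are $L$-shattered. We choose a small $\tau>0$, and then a small $\eta<a/8$.

*The models.* By (Vc), only $o(D)$ of the sites have $L\gamma_j\ge\eta/D$. Discard them, which leaves $k\ge\varepsilon_0D$ sites. By (T4) and Lemma 8(ii), there is a set $\Sigma$ of at least $e^{k/16}$ patterns, with pairwise symmetric differences of size at least $k/4$, whose models $M_\sigma$ all lie in one $\eta$-class.

Each site is then within $L\gamma_j<\eta/D$ of a single knot of $M_\sigma$, whose index does not depend on $\sigma\in\Sigma$. Label the sites by these indices. For the other interior indices put $\gamma_j=\eta/(LD)$. For all $j$ and all $\sigma,\sigma'\in\Sigma$,
$$\frac1{Ln}\le\gamma_j\le\frac\eta{LD},\qquad|x_j(M_\sigma)-x_j(M_{\sigma'})|\le2L\gamma_j.$$
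When $\sigma\ne\sigma'$, this difference is at least $\gamma_j/L$ for at least $k/4$ indices $j$.

*The densities.* Define $c_1=0$ and $c_{j+1}=c_j\pm\tau/\sqrt{n\gamma_j}$, choosing each sign so that $|c_{j+1}|\le\tau\sqrt L$. Let $s_\sigma$ be the density proportional to $e^{c_j}$ on $I_j(M_\sigma)$. For small $\tau$ it belongs to $\mathcal S$, and
$$n\,\mathcal K(s_\sigma,s_{\sigma'})\le K\sum_j\frac{\tau^2}{\gamma_j}\,2L\gamma_j\le KL\tau^2D.$$
Fix $\tau$, independently of $\eta$, so that this is at most $k/64$.

*The bias of an arbitrary model.* Write $\beta_\sigma$ and $\Psi_\sigma$ for $\beta$ and $\Psi$ when $s_*=s_\sigma$. Then $\Psi_\sigma(M_\sigma)=D/2$. For any $M\in\mathcal M_n$, let $d_j(M,\sigma)$ be the distance from $x_j(M_\sigma)$ to the knots of $M$, truncated at $a/(2D)$.

The intervals of radius $d_j(M,\sigma)$ around the $x_j(M_\sigma)$ are disjoint. On each of them, a histogram on $M$ is constant, while $s_\sigma$ jumps at the centre by at least $\tau/(A\sqrt{n\gamma_j})$. Hence
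$$\beta_\sigma(M)\ge c\tau^2\sum_j\frac{d_j(M,\sigma)}{\gamma_j}.$$
At least $D-D_M$ indices have $d_j(M,\sigma)=a/(2D)$. For $\eta$ small, each of them contributes at least one to the right-hand side. Using half of the bias for these indices, we obtain
$$\Psi_\sigma(M)\ge\frac D2+\frac{c\tau^2}2\sum_j\frac{d_j(M,\sigma)}{\gamma_j}.\tag{11}$$

Call $M$ *good for* $\sigma$ if $\Psi_\sigma(M)\le(1/2+c_4)D$, where $0<c_4\le1/2$. A good model has $D_M\le2D$, so its knots are at least $a/(2D)>3\eta/D$ apart. Therefore
$$d_j(M,\sigma)+d_j(M,\sigma')\ge\gamma_j/L\quad\text{whenever }|x_j(M_\sigma)-x_j(M_{\sigma'})|\ge\gamma_j/L.$$
Indeed, otherwise the two nearest knots of $M$ would be within $3\eta/D$ of each other. They would then coincide, contradicting the triangle inequality. By (11), for $c_4$ small no model is good for two different patterns.

By Fano's inequality, for any rule there is $\sigma\in\Sigma$ such that, under $s_\sigma$, the model $\widehat M$ is good with probability at most $1/2$. Since (Vc) holds, (6) applies with arbitrarily small $\varepsilon$. So with probability at least $1/2-o(1)$,
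$$n\,\ell(\widehat M)\ge\big(\tfrac12+c_4-o(1)\big)D,\qquad n\,\ell(M_\sigma)\le\big(\tfrac12+o(1)\big)D.$$
This contradicts (1). Together with Proposition 13, it proves $3\Rightarrow1$. $\square$

### 5.5 Probabilistic tools

Except where another source is named, these standard results can be found in [11].

**(T1) Bernstein's inequality.** Let $W$ be the compensated Poisson process of intensity $nP$. For bounded $f$,
$$\mathbb P\big(|W(f)|\ge\sqrt{2xnPf^2}+x\|f\|_\infty/3\big)\le2e^{-x}.$$
If $nP([y,y'))\le\lambda$ and $0\le z\le\sqrt\lambda$, then
$$\mathbb P\Big(\sup_{y\le u\le y'}|W([y,u))|\ge z\sqrt\lambda\Big)\le2e^{-z^2/3}.$$
Both follow from $\ln\mathbb Ee^{W(f)}=nP(e^f-1-f)$, the second through Doob's inequality.

**(T2) Mendelson–Vershynin [12, Theorem 1].** A set of coordinates is $t$-shattered by $F\subset[-1,1]^m$ if there are levels $h_i$ such that, for each subset $\sigma$ of it, some $f\in F$ has $f_i\le h_i$ on $\sigma$ and $f_i\ge h_i+t$ on the rest of it. Let $\operatorname{fat}(F,t)$ be the largest size of such a set. For $0<\delta<1$, the set $F$ is covered by at most $(2/\delta)^{K\operatorname{fat}(F,c\delta)}$ balls of radius $\delta$ for the norm $m^{-1/2}\|\cdot\|$, with absolute constants $K,c$.

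**(T3) Gaussian inequalities.** Let $g$ be a standard Gaussian vector. If a matrix $B$ has operator norm at most one, then by [9, Lemma 1],
$$\mathbb P\big(\|Bg\|^2\le\|B\|_{HS}^2/2\big)\le e^{-\|B\|_{HS}^2/16}.$$
If $z_1,\dots,z_N$ are pairwise at distance at least $\delta$, Sudakov's inequality gives $\mathbb E\max_i\langle z_i,g\rangle\ge c\,\delta\sqrt{\ln N}$. The variance of this maximum is at most $\max_i\|z_i\|^2$.

**(T4) Varshamov–Gilbert and Fano.** There are at least $e^{k/8}$ subsets of $\{1,\dots,k\}$ with pairwise symmetric differences of size at least $k/4$. If $N$ laws have pairwise Kullback–Leibler divergences at most $\kappa$, and $B_1,\dots,B_N$ are disjoint events, then for some $i$ the $i$-th law gives $B_i$ probability at most $(\kappa+\ln2)/\ln N$.

**(T5) Bounded differences.** If a function of $m$ independent variables changes by at most $b$ when one variable changes, it exceeds its mean by $z$ with probability at most $\exp(-2z^2/(mb^2))$.

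## References

[1] H. Akaike. Information theory and an extension of the maximum likelihood principle. *Second International Symposium on Information Theory*, 1973.

[2] N. Alon, S. Ben-David, N. Cesa-Bianchi and D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *J. ACM* 44, 1997.

[3] S. Arlot. Minimal penalties and the slope heuristics: a survey. *J. Soc. Fr. Stat.* 160(3), 2019.

[4] L. Birgé and P. Massart. Minimal penalties for Gaussian model selection. *Probab. Theory Related Fields* 138, 2007.

[5] G. Castellan. Modified Akaike's criterion for histogram density estimation. Technical report, Université Paris-Sud, 1999.

[6] P. Hall. Akaike's information criterion and Kullback–Leibler loss for histogram density estimation. *Probab. Theory Related Fields* 85, 1990.

[7] M. Kearns and R. Schapire. Efficient distribution-free learning of probabilistic concepts. *J. Comput. System Sci.* 48, 1994.

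[8] A. Kogure. Asymptotically optimal cells for a histogram. *Ann. Statist.* 15, 1987.

[9] B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28, 2000.

[10] M. Lavine. Some aspects of Pólya tree distributions for statistical modelling. *Ann. Statist.* 20, 1992.

[11] P. Massart. *Concentration Inequalities and Model Selection*. Lecture Notes in Mathematics 1896, Springer, 2007.

[12] S. Mendelson and R. Vershynin. Entropy and the combinatorial dimension. *Invent. Math.* 152, 2003.

[13] Y. Ninomiya. Information criterion for Gaussian change-point model. *Statist. Probab. Lett.* 72, 2005.

[14] A. Saumard. Nonasymptotic quasi-optimality of AIC and the slope heuristics in maximum likelihood estimation of density using histogram models. Preprint, 2010.

[15] A. Saumard and F. Navarro. Finite sample improvement of Akaike's information criterion. *IEEE Trans. Inform. Theory* 67, 2021. arXiv:1803.02078.

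[16] O. Sorba. *Minimal penalties for model selection*. PhD thesis, Université Paris-Saclay, 2017.

[17] C. J. Stone. An asymptotically optimal histogram selection rule. *Proceedings of the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer*, vol. II, 1985.

[18] M. Talagrand. Sudakov-type minoration for Gaussian chaos processes. *Israel J. Math.* 79, 1992.

[19] V. Vapnik and A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* 16, 1971.
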